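# Weak Duality and the Order of Time Steps in the Euler Discretization of Optimal Control Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider time-invariant optimal control problems with control constraints, a convex state cost with bounded sublevel sets, and a strongly convex control cost. If such a problem and its Fenchel dual are discretized separately by the Euler scheme, the two discrete problems are not dual to each other. We ask when weak duality survives. The answer rests on exchange inequalities: for a convex Lagrangian, moving an implicit Euler step ahead of an exact arc, or either of them ahead of an explicit step, never increases the optimal cost.

For affine dynamics and any affine terminal constraint we obtain two consequences. Weak duality holds for all initial states and any number of equal steps if and only if it holds for all initial states and one such step. Among all orderings of given step sizes, the increasing one makes the primal value smallest and the dual value largest.

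For nonlinear dynamics and a free terminal state, a Lyapunov inequality for the state cost implies that the two values, computed with explicitly rescaled steps, enclose the value of the convexified problem on every mesh. In particular the dual value is a lower bound for the global optimum. The inequality is also necessary if the Hamiltonian is convex for small costates. No Runge–Kutta method of order two or more with positive weights has this lower bound property.

## 1 Introduction

Constrained optimal control problems can seldom be solved in closed form, and the number returned by a solver is the value of a discretized problem. For the Euler scheme with control constraints, first-order convergence is well understood [5]. Such estimates concern small steps, and they do not say on which side of the true value the computed one lies.

Duality is the usual source of one-sided information. Burachik, Kaya and Majeed [3] used Fenchel duality, in the spirit of Rockafellar [12], to solve control-constrained linear-quadratic problems. Wang, Wu and Yu [15] extended this approach to nonlinear problems by quasilinearization, and called it the sequential dual method. They prove strong duality in continuous time and then discretize the primal and the dual subproblems separately. In all forty rows of their tables the dual value is at most the primal one. In their fourth example the pair is $(2.0978,\,2.1983)$ for 50 steps and $(2.1363,\,2.1368)$ for 10000 steps. This is not explained by duality, since the discretized dual is not the dual of the discretized primal. So it is natural to ask:

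*When does weak duality survive the Euler discretization, and when do the two discrete values enclose the true one?*

The closest result we know is due to Blanchini, Miani and Pellegrino [1]. They show that a convex positive definite suboptimal value function of the explicit Euler system bounds the cost of a stabilizing continuous-time control, for every step size. This is a one-sided bound in a stationary setting, and on a finite horizon the explicit Euler value need not be an upper bound. Karlsson et al. [7] identify the leading term of the error in the value when the Hamiltonian is $C^2$ and the value function is $C^3$. Picarelli and Reisinger [11] discretize a stochastic problem and its dual separately, and obtain two-sided bounds after adding a priori error terms. Shin and Zavala [14] justify meshes with growing steps through the exponential decay of sensitivity.

In this paper we answer the question by comparisons that hold at every step size and need no regularity of the solution. The main tool is a family of exchange inequalities between the implicit, exact and explicit dynamic programming operators (Theorem 4.1), which we have not found in the literature. For time-invariant problems satisfying assumption (A1) below, it gives the following.

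- For affine dynamics and any affine terminal constraint, a single step decides weak duality (Theorem 4.3). Increasing order of the steps is the best order for both values at once (Theorem 4.2).
- For nonlinear dynamics and a free terminal state, a Lyapunov inequality gives an enclosure of the convexified value on every mesh. It is necessary under the convexity assumption (A2) (Theorem 5.1).
- Under the same inequality the dual values increase with the number of equal steps, and relative error bounds hold with optimal constants (Theorems 5.2 and 5.3).

The paper is organized as follows. Section 2 introduces the operators. Section 3 states the problem and identifies its discretized dual. Section 4 proves the exchange inequalities. Section 5 treats the enclosure, including a corrected lower bound under terminal constraints. Section 6 shows that higher-order methods lose the lower bound. Section 7 gives examples and Section 8 concludes.

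## 2 Preliminaries

Let $L:\mathbb R^n\times\mathbb R^n\to(-\infty,+\infty]$ be convex, lower semicontinuous and bounded below. A *step* of size $\tau>0$ from $x$ to $x'$ has velocity $v=(x'-x)/\tau$. Its *pair* is $(x,v)$ if the step is explicit and $(x',v)$ if it is implicit. Its cost is $\tau$ times the value of $L$ at the pair. An *arc* is a function $y\in W^{1,1}(0,t;\mathbb R^n)$, with cost $\int_0^tL(y,\dot y)\,ds$.

For $\psi:\mathbb R^n\to(-\infty,+\infty]$ bounded below, define

$$
\begin{aligned}
\mathcal E_\tau\psi(x)&=\inf_v\{\tau L(x,v)+\psi(x+\tau v)\},\\
\mathcal I_\tau\psi(x)&=\inf_v\{\tau L(x+\tau v,v)+\psi(x+\tau v)\},\\
\mathcal S_t\psi(x)&=\inf\Big\{\int_0^tL(y,\dot y)\,ds+\psi(y(t)) : y(0)=x\Big\}.
\end{aligned}
$$

These operators preserve order and commute with the addition of constants, and $\mathcal S_s\mathcal S_t=\mathcal S_{s+t}$. In a product, the leftmost operator describes the first piece of the path.

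A *mesh* is a list $\boldsymbol\tau=(\tau_1,\dots,\tau_N)$ of positive numbers. Its *length* is $\sum_k\tau_k$.

## 3 The Nonlinear Problem and Its Discretized Dual

### 3.1 Problem Statement

Let $V(T)$ be the infimum in

$$
\text{(NP)}\qquad \min\int_0^Tf(x)+g(u)\,dt,\qquad \dot x=h(x,u),\quad x(0)=x_0,\quad Ex(T)=e_f,\quad u(t)\in U .
$$

The case $E=0$, $e_f=0$ is that of a free terminal state. The following is assumed throughout.

**(A1)** The data do not depend on time. The functions $f,g,h$ are $C^1$. The function $f$ is convex with bounded sublevel sets, and $g$ is strongly convex with modulus $\mu$. The set $U\subset\mathbb R^m$ is nonempty, closed and convex, and $e_f$ is in the range of $E$.

The next assumption is used only where it is named.

**(A2)** There is $\rho\in(0,\infty]$ such that $f+g-p^\top h$ is convex on $\mathbb R^n\times U$ whenever $|p|<\rho$.

It holds with $\rho=\infty$ if $h$ is affine. It holds with $\rho=\mu/K$ if $f$ is also strongly convex with modulus $\mu$ and the Jacobian of $h$ is $K$-Lipschitz.

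Put

$$
M(q,p)=\sup_{x\in\mathbb R^n,\,u\in U}\{q^\top x+p^\top h(x,u)-f(x)-g(u)\}.
$$

The Fenchel dual of (NP) maximizes $-x_0^\top p(0)-e_f^\top\eta-\int_0^TM(\dot p,p)\,dt$ subject to $-p(T)=E^\top\eta$. For linear-quadratic data this is problem (DP) of [15].

We apply the forward Euler scheme to both problems. The primal value $P(\boldsymbol\tau)$ is the infimum of $\sum_k\tau_k(f(x_{k-1})+g(u_k))$ subject to

$$
x_k=x_{k-1}+\tau_kh(x_{k-1},u_k),\qquad u_k\in U,\qquad Ex_N=e_f .
$$

The dual value $D(\boldsymbol\tau)$ is the supremum of

$$
J_{\boldsymbol\tau}(p,\eta)=-x_0^\top p_0-e_f^\top\eta-\sum_{k=1}^N\tau_kM\Big(\frac{p_k-p_{k-1}}{\tau_k},\,p_{k-1}\Big)\qquad\text{subject to }-p_N=E^\top\eta .
$$

The scheme is not written out in [15], and this is our reading of it. By *weak duality* we mean $D\le P$.

The function $M$ is the conjugate of

$$
L_0(x,v)=\inf\{f(x)+g(u):u\in U,\ h(x,u)=v\}.
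$$

From now on $L$ is the closed convex hull of $L_0$, so that $L^*=M$. Let $\hat u$ minimize $g$ over $U$, and put

$$
\ell(x)=f(x)+g(\hat u),\qquad \hat h(x)=h(x,\hat u).
$$

Since $\ell$ is a continuous convex minorant of $L_0$,

$$
L(x,v)\ge\ell(x)=L(x,\hat h(x)).\tag{3.1}
$$

Let $\phi$ be the indicator function of $\{x:Ex=e_f\}$. We call $\bar V(T)=\mathcal S_T\phi(x_0)$ the *convexified value*. Since $L\le L_0$,

$$
\bar V(T)\le V(T),\qquad \mathcal E_{\tau_1}\cdots\mathcal E_{\tau_N}\phi(x_0)\le P(\boldsymbol\tau).\tag{3.2}
$$

If $h$ is affine, then $L_0$ is closed and convex, and both relations are equalities.

### 3.2 The Discretized Dual as an Implicit Scheme

The first lemma is an instance of discrete-time Bolza duality (see [4]). We include the proof because the position of the indices matters.

**Lemma 3.1.** $D(\boldsymbol\tau)=\mathcal I_{\tau_1}\cdots\mathcal I_{\tau_N}\phi(x_0)$.

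*Proof.* Put $y_0=x_0$. Let $F(\xi_0,\dots,\xi_N)$ be the infimum of $\sum_k\tau_kL(y_k,v_k)+\phi(z)$ subject to

$$
y_k-y_{k-1}-\tau_kv_k=\xi_{k-1}\quad(1\le k\le N),\qquad z-y_N=\xi_N .
$$

The right side of the assertion is $F(0)$, and $F$ is proper and convex. By (3.1), a bound on the cost bounds the $y_k$. A bound on $\xi$ then bounds the $v_k$ and $z$. Hence $F$ is lower semicontinuous, and the Fenchel–Moreau theorem gives

$$
F(0)=\sup_p\inf_\xi\Big\{F(\xi)+\sum_kp_k^\top\xi_k\Big\}.
$$

The inner infimum equals

$$
-p_0^\top x_0+\sum_k\inf_{y,v}\{\tau_kL(y,v)-(p_k-p_{k-1})^\top y-\tau_kp_{k-1}^\top v\}+\inf_z\{\phi(z)+p_N^\top z\}.
$$

This is $J_{\boldsymbol\tau}(p,\eta)$ if $-p_N=E^\top\eta$, and it is $-\infty$ if $p_N$ has no such form. ∎

The sequential dual method is at a *fixed point* when the state and control recovered from the dual subproblem agree with the nominal ones. The optimality conditions of that subproblem then read

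$$
\begin{aligned}
&y_k=y_{k-1}+\tau_kh(y_k,u_k),&& y_0=x_0,\quad Ey_N=e_f,\\
&p_k=p_{k-1}+\tau_k\big(\nabla f(y_k)-h_x(y_k,u_k)^\top p_{k-1}\big),&& -p_N=E^\top\eta,\\
&h_u(y_k,u_k)^\top p_{k-1}-\nabla g(u_k)\in\mathcal N_U(u_k),
\end{aligned}\tag{3.3}
$$

where $\mathcal N_U$ is the normal cone. The next lemma is Mangasarian's sufficiency argument [9].

**Lemma 3.2.** *Assume (A2).*

*(a) If (3.3) holds and $\max_k|p_k|<\rho$, then $\sum_k\tau_k(f(y_k)+g(u_k))=D(\boldsymbol\tau)$.*

*(b) If an admissible pair of (NP) satisfies the continuous-time form of (3.3) with $\|p\|_\infty<\rho$, then $\bar V(T)=V(T)$.*

*Proof.* (a) Put $q_k=(p_k-p_{k-1})/\tau_k$. The function maximized in $M(q_k,p_{k-1})$ is concave and is stationary at $(y_k,u_k)$. Therefore

$$
\tau_kM(q_k,p_{k-1})=p_k^\top y_k-p_{k-1}^\top y_{k-1}-\tau_k(f(y_k)+g(u_k)).
$$

Summation shows that the cost equals $J_{\boldsymbol\tau}(p,\eta)$, which is at most $D(\boldsymbol\tau)$. Lemma 3.1 gives the reverse inequality.

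(b) In the same way, the cost of the pair equals the dual objective at $(p,\eta)$. By the Fenchel–Young inequality the latter is at most $\bar V(T)$. ∎

## 4 Exchange of Time Steps

### 4.1 The Exchange Inequalities

Write $\mathcal X\prec\mathcal Y$ if $\mathcal X\mathcal Y\psi\le\mathcal Y\mathcal X\psi$ for every $\psi$ bounded below.

**Theorem 4.1.** *Let $L$ be any convex lower semicontinuous function that is bounded below. For all $t,\sigma,\tau>0$,*

$$
\mathcal I_\tau\prec\mathcal E_\sigma,\qquad \mathcal I_\tau\prec\mathcal S_t,\qquad \mathcal S_t\prec\mathcal E_\sigma .
$$

*If $\sigma\le\tau$, then also*

$$
\mathcal I_\tau\prec\mathcal I_\sigma,\qquad \mathcal E_\sigma\prec\mathcal E_\tau .
$$

*Proof.* To prove $\mathcal X\prec\mathcal Y$, we take a path of finite cost whose two pieces are in the order $\mathcal Y,\mathcal X$. We construct one in the order $\mathcal X,\mathcal Y$ with the same endpoints and no greater cost.

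*(i) $\mathcal I_\tau\prec\mathcal E_\sigma$.* Let an explicit step with pair $(x,v)$ be followed by an implicit step with pair $(z,w)$, so that $z=x+\sigma v+\tau w$. Put

$$
(y,\bar v)=\frac{\sigma(x,v)+\tau(z,w)}{\sigma+\tau}.
$$

Then $y=x+\tau\bar v$ and $z=y+\sigma\bar v$. So $(y,\bar v)$ is the pair of an implicit step from $x$ and also of an explicit step to $z$. By convexity, $(\sigma+\tau)L(y,\bar v)\le\sigma L(x,v)+\tau L(z,w)$.

*(ii) $\mathcal I_\tau\prec\mathcal I_\sigma$.* Let $y_1=x+\sigma v_1$ and $y_2=y_1+\tau v_2$. Put

$$
(y,v)=\frac\sigma\tau(y_1,v_1)+\Big(1-\frac\sigma\tau\Big)(y_2,v_2).\tag{4.1}
$$

Then $y=x+\tau v$ and $y_2=y+\sigma v_2$. The new pairs are $(y,v)$ and $(y_2,v_2)$, and

$$
\tau L(y,v)+\sigma L(y_2,v_2)\le\sigma L(y_1,v_1)+\tau L(y_2,v_2).
$$

*(iii) $\mathcal I_\tau\prec\mathcal S_t$.* Let an arc $x(\cdot)$ on $[0,t]$, with running cost $c=L(x,\dot x)$, be followed by an implicit step with pair $(z,w)$. Thus $z=x(t)+\tau w$. We use the classical representation of a resolvent as an exponential average. For $0\le s\le t$ define

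$$
(y,v,\Lambda)(s)=\frac1\tau\int_s^te^{-(r-s)/\tau}(x,\dot x,c)(r)\,dr+e^{-(t-s)/\tau}\big(z,w,L(z,w)\big).
$$

The weights form a probability measure, so $L(y,v)\le\Lambda$ by Jensen's inequality. Integration by parts gives $y=x+\tau v$. Differentiation gives $\tau\dot y=y-x$ and $\tau\dot\Lambda=\Lambda-c$.

Hence $\dot y=v$, $y(0)=x(0)+\tau v(0)$ and $y(t)=z$. The implicit step with pair $(y(0),v(0))$, followed by the arc $y$, therefore joins $x(0)$ to $z$. Its cost is at most

$$
\tau\Lambda(0)+\int_0^t\Lambda\,ds=\tau\Lambda(t)+\int_0^tc\,ds=\tau L(z,w)+\int_0^tc\,ds .
$$

*(iv)* Running a path backwards replaces $L(x,v)$ by $L(x,-v)$, interchanges explicit and implicit steps, and reverses the order of the pieces. Thus (iii) gives $\mathcal S_t\prec\mathcal E_\sigma$, and (ii) gives $\mathcal E_\sigma\prec\mathcal E_\tau$. ∎

Keeping only the first step of the path constructed in (iii), we also obtain

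$$
\mathcal I_\tau0\,(x(0))\le\int_0^te^{-r/\tau}c(r)\,dr+\tau e^{-t/\tau}L(z,w).\tag{4.2}
$$

### 4.2 The Best Order of the Steps

Let $\boldsymbol\tau^\uparrow$ and $\boldsymbol\tau^\downarrow$ be the nondecreasing and the nonincreasing rearrangements of $\boldsymbol\tau$.

**Theorem 4.2.** *For every mesh, initial state and terminal constraint,*

$$
D(\boldsymbol\tau^\downarrow)\le D(\boldsymbol\tau)\le D(\boldsymbol\tau^\uparrow).
$$

*If $h$ is affine, then also*

$$
P(\boldsymbol\tau^\uparrow)\le P(\boldsymbol\tau)\le P(\boldsymbol\tau^\downarrow).
$$

*Proof.* By Lemma 3.1 and Theorem 4.1, moving a step ahead of a larger neighbor does not decrease $D$. If $h$ is affine, (3.2) is an equality, so the same move does not increase $P$. Such moves lead from $\boldsymbol\tau^\downarrow$ to $\boldsymbol\tau$, and from $\boldsymbol\tau$ to $\boldsymbol\tau^\uparrow$. ∎

### 4.3 Reduction to a Single Step

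**Lemma 4.1.** *Let $\mathcal X_k,\mathcal Y_k$ be operators from Section 2 with $\mathcal X_j\prec\mathcal Y_k$ for all $j,k$. If $\mathcal X_k\psi\le\mathcal Y_k\psi+\varepsilon_k$ for each $k$, then*

$$
\mathcal X_1\cdots\mathcal X_N\psi\le\mathcal Y_N\cdots\mathcal Y_1\psi+\sum_k\varepsilon_k .
$$

*Proof.* By the hypothesis and $N-1$ exchanges,

$$
\mathcal X_1\cdots\mathcal X_N\psi\le\mathcal X_1\cdots\mathcal X_{N-1}\mathcal Y_N\psi+\varepsilon_N\le\mathcal Y_N\mathcal X_1\cdots\mathcal X_{N-1}\psi+\varepsilon_N .
$$

Now use induction on $N$. ∎

**Theorem 4.3.** *Let $h$ be affine, let the terminal constraint be arbitrary, and fix $\tau>0$. Let $D_N$ and $P_N$ be the values for $N$ steps of size $\tau$. Each of the inequalities*

$$
D_N\le P_N,\qquad D_N\le V(N\tau),\qquad V(N\tau)\le P_N
$$

*holds for all $N$ and all $x_0$ if and only if it holds for $N=1$ and all $x_0$. If it holds for $N=1$ and all $x_0$ with an additive error $\varepsilon$, then it holds in general with error $N\varepsilon$.*

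*Proof.* Apply Lemma 4.1 with $\psi=\phi$ to $(\mathcal I_\tau,\mathcal E_\tau)$, $(\mathcal I_\tau,\mathcal S_\tau)$ and $(\mathcal S_\tau,\mathcal E_\tau)$. ∎

**Remark 1.**

(1) Let $h=Ax+Bu$, $f=\frac12x^\top Wx$ and $g=\frac12u^\top Ru$, with $W,R$ positive definite, $U=\mathbb R^m$ and $E=0$. Then $P_1=\frac\tau2x_0^\top Wx_0$ and $D_1=\frac\tau2x_0^\top G^{-1}x_0$, where

$$
G=(I_n-\tau A)W^{-1}(I_n-\tau A)^\top+\tau^2BR^{-1}B^\top .
$$

So weak duality holds for all $N$ and $x_0$ exactly when

$$
AW^{-1}+W^{-1}A^\top\preceq\tau\,(AW^{-1}A^\top+BR^{-1}B^\top).
$$

(2) For affine $h$ and $E=I_n$, the criterion is $L(e_f,v)\le L(e_f-\tau v,v)$ for all $v$. Suppose that $h=Ax+Bu$ has a single control, $e_f=0$, $I_n+\tau A$ is invertible, and $B\ne0$ is not an eigenvector of $A$. Then the criterion fails at $v=(I_n+\tau A)^{-1}Bu$ for every nonzero $u\in U$.

(3) Theorem 4.1 and Lemma 4.1 use only the convexity of $L$. They also cover explicit and implicit Euler values with convex state constraints, or with $g=0$ and compact $U$.

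## 5 Enclosure of the Optimal Value

### 5.1 A Criterion for the Free Terminal State

For $\gamma\in\mathbb R$ consider the Lyapunov inequality

$$
\nabla\ell(x)^\top\hat h(x)\le\gamma\,\ell(x)\qquad\text{for all }x\in\mathbb R^n.\tag{5.1}
$$

It limits the growth of the state cost under the cheapest control. Define the rescaled steps

$$
\tau^+=\int_0^\tau e^{\gamma t}dt,\qquad \tau^-=\int_0^\tau e^{-\gamma t}dt ,
$$

and rescale meshes entrywise. These are the denominator functions of nonstandard finite difference schemes [10]. They satisfy

$$
1-\gamma\tau^-=e^{-\gamma\tau},\qquad \tau^+=e^{\gamma\tau}\tau^-,\qquad \frac1{\tau^-}-\gamma=\frac1{\tau^+}.\tag{5.2}
$$

For $\gamma=0$ there is no rescaling.

The next two lemmas use only (3.1), (5.1) and the following properties: $L$ is convex and lower semicontinuous, $\ell$ is convex and $C^1$ with bounded sublevel sets, and $\hat h$ is continuous.

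**Lemma 5.1.** *Assume (5.1), and let $x\in\mathbb R^n$.*

*(a) The equation $\dot y=\hat h(y)$, $y(0)=x$, has a solution on $[0,\infty)$, and $\ell(y(t))\le e^{\gamma t}\ell(x)$.*

*(b) For every $\tau>0$ there is $z$ with $z=x+\tau^-\hat h(z)$ and $\ell(z)\le e^{\gamma\tau}\ell(x)$.*

*Proof.* (a) The function $e^{-\gamma t}\ell(y(t))$ does not increase. So solutions are bounded on bounded intervals and can be continued.

(b) Suppose $z=x+s\tau^-\hat h(z)$ with $0\le s\le1$. By convexity and (5.1),

$$
\ell(x)\ge\ell(z)-s\tau^-\nabla\ell(z)^\top\hat h(z)\ge(1-s\gamma\tau^-)\,\ell(z).
$$

Since $1-s\gamma\tau^-\ge\min(1,e^{-\gamma\tau})$, all such $z$ lie in one bounded set. The Leray–Schauder theorem gives a solution for $s=1$, and the estimate follows from (5.2). ∎

**Lemma 5.2.** *Assume (5.1). Then $\mathcal I_{\tau^-}0\le\mathcal S_\tau0\le\mathcal E_{\tau^+}0$ for every $\tau>0$.*

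*Proof.* By (3.1), $\mathcal E_{\tau^+}0=\tau^+\ell$. The arc of Lemma 5.1(a) proves the second inequality.

For the first, take an arc $x(\cdot)$ on $[0,\tau]$ with integrable running cost $c$. Let $e^{-\gamma t}\ell(x(t))$ attain its minimum $\nu$ at $t_*$. By (3.1), $c(t)\ge\nu e^{\gamma t}$ almost everywhere.

Stop the arc at $t_*$ and append the implicit step of Lemma 5.1(b). This step costs at most $\tau^+\nu e^{\gamma t_*}$. By (4.2) and (5.2),

$$
\begin{aligned}
\mathcal I_{\tau^-}0\,(x(0))&\le\int_0^{t_*}e^{-t/\tau^-}\big(c-\nu e^{\gamma t}\big)dt+\nu\Big(\int_0^{t_*}e^{-t/\tau^+}dt+\tau^+e^{-t_*/\tau^+}\Big)\\
&\le\int_0^\tau\big(c-\nu e^{\gamma t}\big)dt+\nu\tau^+=\int_0^\tau c\,dt .
\end{aligned}
$$

Take the infimum over all arcs. ∎

**Theorem 5.1.** *Let $E=0$ and $\gamma\in\mathbb R$, and consider the following statements.*

*(a) Inequality (5.1) holds.*

*(b) For all $x_0$, all $T$, and all meshes $\boldsymbol\tau,\boldsymbol\sigma$ of length $T$,*

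$$
D(\boldsymbol\tau^-)\le\bar V(T)\le P(\boldsymbol\sigma^+).
$$

*(c) $D(\tau^-)\le P(\tau^+)$ for all $x_0$ and all meshes consisting of a single step $\tau$.*

*Then (a) implies (b), and (b) implies (c). Under (A2) the three statements are equivalent.*

*Proof.* Assume (a). By Theorem 4.1 and Lemmas 4.1 and 5.2,

$$
\mathcal I_{\tau_1^-}\cdots\mathcal I_{\tau_N^-}0\le\mathcal S_T0\le\mathcal E_{\sigma_1^+}\cdots\mathcal E_{\sigma_{N'}^+}0 .\tag{5.3}
$$

The reversal of order in Lemma 4.1 is harmless, because the operators $\mathcal S_t$ commute. Lemma 3.1 and (3.2) now give (b). Clearly (b) implies (c).

Assume (c) and (A2). Fix $x_0=x$, and let $A=h_x(x,\hat u)$ and $B=h_u(x,\hat u)$. For small $\theta=\tau^-$ put

$$
q=(I_n-\theta A^\top)^{-1}\nabla f(x),\qquad G=f+g+\theta q^\top h .
$$

The dual point $p_0=-\theta q$, $p_1=0$ gives

$$
D(\theta)\ge\theta\inf_{y,\,u\in U}\{G(y,u)-q^\top(y-x)\}.
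$$

If $2\theta|q|<\rho$, then $G-\frac12(f+g)$ is convex. Moreover $G_x(x,\hat u)=q$, and $\nabla g(\hat u)^\top(u-\hat u)\ge0$ on $U$. Hence

$$
\begin{aligned}
G(y,u)-q^\top(y-x)&\ge G(x,\hat u)+\theta q^\top B(u-\hat u)+\tfrac\mu4|u-\hat u|^2\\
&\ge\ell(x)+\theta q^\top\hat h(x)-\theta^2|B^\top q|^2/\mu .
\end{aligned}
$$

On the other hand $P(\tau^+)=\tau^+\ell(x)=\theta\ell(x)/(1-\gamma\theta)$. So (c) gives

$$
\ell(x)+\theta\,\nabla\ell(x)^\top\hat h(x)\le\ell(x)+\theta\gamma\,\ell(x)+O(\theta^2).
$$

Letting $\theta\to0$ proves (a). ∎

**Remark 2.**

(1) Take $\gamma=0$ and assume (A2). With a free terminal state, weak duality holds on all meshes and for all initial states exactly when $f$ does not increase along $\dot x=h(x,\hat u)$.

(2) Since $\bar V\le V$, statement (b) always bounds the global optimum of (NP) from below. Under (A2), Lemma 3.2(a) shows that a fixed point of the sequential dual method on $\boldsymbol\tau^-$ with $\max_k|p_k|<\rho$ delivers this bound.

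(3) The upper bound concerns $\bar V$. It is a bound for $V$ if $h$ is affine or if Lemma 3.2(b) applies.

(4) Let $h=Ax+Bu$ and $f=\frac12x^\top Wx$ with $W$ positive definite, and let $\hat u=0$, $g(0)=0$. Then (5.1) reads $A^\top W+WA\preceq\gamma W$. This always holds for some $\gamma$, and it does not involve $B$ or the size of $U$.

### 5.2 Monotonicity and Optimal Constants

**Theorem 5.2.** *Let $E=0$ and assume (5.1). If $\boldsymbol\tau$ and $\boldsymbol\sigma$ have the same length $T$ and $\max_j\sigma_j\le\min_k\tau_k$, then $D(\boldsymbol\tau^-)\le D(\boldsymbol\sigma^-)$. In particular, on rescaled uniform meshes of $[0,T]$ the dual value is nondecreasing in the number of steps.*

*Proof.* Take an implicit path of finite cost on $\boldsymbol\sigma^-$, with pairs $(y_j,v_j)$. Put $s_j=\sigma_1+\dots+\sigma_j$, and let $e^{-\gamma s_j}\ell(y_j)$ attain its minimum $\nu$ at $j_*\ge1$. Keep the first $j_*$ steps. Append $N$ steps of sizes $\tau_1^-,\dots,\tau_N^-$, as in Lemma 5.1(b).

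Let $d_i$ be the step sizes of the resulting path, and let $c_i$ be the values of $L$ at its pairs. Define $r_0=1$ and $r_i=r_{i-1}/(1-\gamma d_i)$. By (3.1), (5.2) and Lemma 5.1(b),

$$
c_i\ge\nu r_i\quad(i\le j_*),\qquad c_i\le\nu r_i\quad(i>j_*).
$$

Since $\tau_k^-\ge\sigma_j^-$, repeated use of (4.1) moves the appended steps to the front, in their original order. The first $N$ steps then form an implicit path on $\boldsymbol\tau^-$.

Each new pair is a convex combination of the old pairs, with coefficients that depend only on the step sizes. Weight each pair by its step size. Then every exchange (4.1) preserves the total weight of each old pair. Consequently

$$
D(\boldsymbol\tau^-)\le\sum_iw_ic_i,\qquad 0\le w_i\le d_i ,
$$

where $w_i$ is the weight of the $i$th old pair in the first $N$ new pairs.

Apply the same exchanges to the scalar implicit path with pairs $(r_i,\gamma r_i)$. Convex combinations preserve the relation $v=\gamma y$. So the first $N$ new states are $e^{\gamma t_k}$, where $t_k=\tau_1+\dots+\tau_k$. Therefore

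$$
\sum_iw_ir_i=\sum_k\tau_k^-e^{\gamma t_k}=\int_0^Te^{\gamma t}dt=\sum_j\sigma_j^-e^{\gamma s_j}.
$$

It follows that

$$
\sum_iw_ic_i\le\nu\sum_j\sigma_j^-e^{\gamma s_j}+\sum_{j\le j_*}\sigma_j^-\big(L(y_j,v_j)-\nu e^{\gamma s_j}\big)\le\sum_j\sigma_j^-L(y_j,v_j).
$$

Take the infimum over paths and use Lemma 3.1. ∎

Values that were computed without rescaling also give bounds.

**Theorem 5.3.** *Let $E=0$ and assume (5.1) with $\gamma>0$. Let $T=N\tau$ with $\gamma\tau<1$, and let $D_N,P_N$ be the values for $N$ steps of size $\tau$. Then*

$$
\frac{D_N}{(1-\gamma\tau)^{-N}-1}\le\frac{\bar V(T)}{e^{\gamma T}-1}\le\frac{P_N}{(1+\gamma\tau)^N-1}.
$$

*The constants are optimal for all such $N$, $\tau$ and $\gamma$.*

*Proof.* We first show that $\bar V(T)/(e^{\gamma T}-1)$ is nonincreasing in $T$. Let $T'<T$, and take an arc on $[0,T']$ of finite cost $C$. Define $\nu$ and $t_*$ as in Lemma 5.2, so that $C\ge\nu\int_0^{T'}e^{\gamma t}dt$. Stop the arc at $t_*$ and continue it by Lemma 5.1(a). This gives

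$$
\bar V(T)\le C+\nu\int_{T'}^Te^{\gamma t}dt\le C\,\frac{e^{\gamma T}-1}{e^{\gamma T'}-1}.
$$

Now define $T_1\le T\le T_2$ by $e^{\gamma T_1}=(1+\gamma\tau)^N$ and $e^{\gamma T_2}=(1-\gamma\tau)^{-N}$. Then $\tau=(T_1/N)^+=(T_2/N)^-$. Theorem 5.1 gives $D_N\le\bar V(T_2)$ and $\bar V(T_1)\le P_N$, and the bounds follow.

For optimality take $n=1$, $h=\gamma x$, $f=\sqrt{1+x^2}$, $g=u^2/2$ and $U=[-1,1]$. Then (5.1) holds, and all three quotients are asymptotic to $x_0/\gamma$ as $x_0\to+\infty$. ∎

### 5.3 Terminal Constraints

By Remark 1(2), weak duality can fail when the terminal state is fixed. A lower bound is recovered by a correction that depends on the computed multiplier.

Assume (A2), let $f$ be strongly convex, and let $|\lambda|<\rho$. Then $f+g+\lambda^\top h$ is strongly convex on $\mathbb R^n\times U$. Hence

$$
H_\lambda(x)=\min_{u\in U}\{f(x)+g(u)+\lambda^\top h(x,u)\}
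$$

is convex and $C^1$ with bounded sublevel sets. Its minimizer $u_\lambda(x)$ is continuous in $x$. Put $h_\lambda(x)=h(x,u_\lambda(x))$.

**Theorem 5.4.** *Assume (A2), and let $f$ be strongly convex and $\gamma\ne0$. Let $\boldsymbol\tau$ have length $T$, and let $(p,\eta)$ be feasible for the discretized dual on $\boldsymbol\tau^-$. Suppose that $\lambda=E^\top\eta$ satisfies $|\lambda|<\rho$ and that*

$$
\kappa=\sup_x\{\nabla H_\lambda(x)^\top h_\lambda(x)-\gamma H_\lambda(x)\}<\infty .
$$

*Then*

$$
J_{\boldsymbol\tau^-}(p,\eta)-\frac\kappa\gamma\sum_k(\tau_k-\tau_k^-)\le V(T).
$$

*Proof.* Put $L'=L+\lambda^\top v+\kappa/\gamma$ and $\ell'=H_\lambda+\kappa/\gamma$. The function $H_\lambda(x)-\lambda^\top v$ is a continuous convex minorant of $L_0$, and it equals $L_0$ at $v=h_\lambda(x)$. So $(L',\ell',h_\lambda)$ satisfies (3.1) and (5.1). The first inequality of (5.3) therefore holds for $L'$.

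An admissible pair of (NP) has $\lambda^\top x(T)=e_f^\top\eta$. So the larger side of that inequality, evaluated at $x_0$, is at most

$$
V(T)+e_f^\top\eta-\lambda^\top x_0+\kappa T/\gamma .
$$

For any implicit path on $\boldsymbol\tau^-$ starting at $x_0$, the Fenchel–Young inequality and summation give

$$
\sum_k\tau_k^-L(y_k,v_k)\ge J_{\boldsymbol\tau^-}(p,\eta)+e_f^\top\eta-\lambda^\top y_N .
$$

So the smaller side is at least $J_{\boldsymbol\tau^-}(p,\eta)+e_f^\top\eta-\lambda^\top x_0+\frac\kappa\gamma\sum_k\tau_k^-$. Comparing the two bounds proves the theorem. ∎

For small steps the correction is about $\frac\kappa2\sum_k\tau_k^2$. Suppose that $h=Ax+Bu+c$, that $f$ is quadratic with positive definite Hessian $W$, and that $A^\top W+WA-\gamma W$ is negative definite. Then $\kappa$ is the maximum of an explicit strictly concave quadratic function.

## 6 Methods of Higher Order

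Let $(a_{ij},b_i)$ be a Runge–Kutta method with positive weights. Applied to the dual problem with $E=0$, it maximizes

$$
-x_0^\top p_0-\tau\sum_{k,i}b_iM(q_{ki},\pi_{ki})
$$

subject to

$$
\pi_{ki}=p_{k-1}+\tau\sum_ja_{ij}q_{kj},\qquad p_k=p_{k-1}+\tau\sum_jb_jq_{kj},\qquad p_N=0 .
$$

The proof below adapts the idea of the positivity barrier of Bolley and Crouzeix [2]. It uses the adjoint coefficients of [6, 13].

**Theorem 6.1.** *There is a problem with linear dynamics and $E=0$, satisfying (A1) and (5.1) with $\gamma=0$, that has the following property. For every Runge–Kutta method of order at least two with positive weights, and every $\tau_0>0$, there are $\tau\le\tau_0$ and $N$ for which the discretized dual value exceeds $V(N\tau)$.*

*Proof.* Identify $\mathbb R^5$ with the real trigonometric polynomials $x(s)$ of degree at most two, with the $L^2$ inner product. Let $h(x,u)=Ax=dx/ds$, $g=u^2/2$, $U=[-1,1]$, and

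$$
f(x)=\int_0^{2\pi}\operatorname{dist}(x(s),[0,4])^3\,ds,\qquad x_0(s)=(1-\cos s)^2 .
$$

The flow is translation and preserves $f$. So (5.1) holds with $\gamma=0$, and $V\equiv0$. Also $M(q,p)=f^*(q+A^\top p)$.

Put $\bar a_{ij}=b_j-b_ja_{ji}/b_i$. The method $(\bar a_{ij},b_i)$ also has order at least two, because $\sum_{i,j}b_i\bar a_{ij}=\frac12$. We may take $\tau_0$ so small that all the linear stage equations below are uniquely solvable.

Let $x_k$ and $X_{ki}$ be the steps and stages of this method for $\dot x=Ax$. Solve $q_{ki}+A^\top\pi_{ki}=\nabla f(X_{ki})$ backwards from $p_N=0$. Since $b_i\bar a_{ij}+b_ja_{ji}=b_ib_j$,

$$
p_k^\top x_k-p_{k-1}^\top x_{k-1}=\tau\sum_ib_i\,(q_{ki}+A^\top\pi_{ki})^\top X_{ki}.
$$

Hence the dual objective at this point equals $\tau\sum_{k,i}b_if(X_{ki})$. If the conclusion failed for some method and some $\tau_0$, every stage would be a nonnegative polynomial for all $\tau\le\tau_0$.

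For $k\ge0$ we have $X_{k+1,1}=\chi(\tau A)R(\tau A)^kx_0$. Here $\chi$ and $R$ are real rational functions with $\chi(z)=1+cz+O(z^2)$ and $R(z)=e^z+O(z^3)$. Put

$$
F_k(\xi)=1-\operatorname{Re}\big[\chi(i\xi)R(i\xi)^ke^{-i(c+k)\xi}\big].
$$

Since $x_0=\frac32-2\cos s+\frac12\cos2s$, the value of $X_{k+1,1}$ at $s=-(c+k)\tau$ is $2F_k(\tau)-\frac12F_k(2\tau)$. Thus $F_k(2\tau)\le4F_k(\tau)$. Iterating, for $0<\xi\le\tau_0$,

$$
F_k(\xi)\le\xi^2\lim_{\zeta\to0}F_k(\zeta)/\zeta^2=C\xi^2 .
$$

The constant $C$ does not depend on $k$, because $R(i\zeta)e^{-i\zeta}=1+O(\zeta^3)$.

For small $\xi$, the numbers $\chi(i\xi)e^{-ic\xi}\big(R(i\xi)e^{-i\xi}\big)^k$ therefore stay in the open right half-plane for all $k\ge0$. This forces $R(i\xi)e^{-i\xi}$ to be real. Then $R(z)=e^{2z}R(-z)$ by analytic continuation, which is impossible for a nonzero rational function. ∎

## 7 Examples

**Example 1.** Minimize $\frac12\int_0^1x^2+u^2\,dt$ subject to $\dot x=u$, $x(0)=1$, with $U=\mathbb R$. Inequality (5.1) holds with $\gamma=0$, and $2V=\tanh1=0.7616$ to four decimals. On functions $\frac r2x^2$, the operators $\mathcal E_\tau$ and $\mathcal I_\tau$ act by

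$$
r\mapsto\tau+\frac r{1+\tau r}\qquad\text{and}\qquad r\mapsto\frac{r+\tau}{1+\tau(r+\tau)} .
$$

Table 1 lists the resulting values. Every row encloses $2V$. The second and third rows illustrate Theorem 4.2, and the uniform meshes illustrate Theorem 5.2.

*Table 1: Example 1, dual and primal values.*

| mesh | $2D$ | $2P$ |
|---|---|---|
| $(1)$ | $0.5000$ | $1.0000$ |
| $(3/4,1/4)$ | $0.5666$ | $0.9605$ |
| $(1/4,3/4)$ | $0.6173$ | $0.8816$ |
| $(1/2,1/2)$ | $0.6207$ | $0.9000$ |
| $(1/3,1/3,1/3)$ | $0.6661$ | $0.8563$ |

**Example 2.** Replace the dynamics by $\dot x=x+u$. One step of size $1/2$ gives $2D=1$ and $2P=1/2$, so weak duality fails. By Remark 1(1), it holds for all $N$ and $x_0$ exactly when $\tau\ge1$. Rescaling with $\gamma=2$ restores the enclosure on every mesh.

**Example 3.** Let $h=(x_2,-x_1)$, $f=\frac12|x|^2$, $g=\frac12u^2$, $U=[-1,1]$ and $E=0$. Then (5.1) holds with $\gamma=0$. One step gives $P=Tf(x_0)$, and two equal steps give $P=Tf(x_0)(1+T^2/8)$. So Theorem 5.2 has no primal counterpart.

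**Example 4.** Keep the costs and constraints of Example 3, and take the pendulum $h=(x_2,\,u-\sin x_1)$. Assumption (A2) holds with $\rho=1$. Inequality (5.1) holds with $\gamma=2$, because $x_2(x_1-\sin x_1)\le|x|^2$. Consider any fixed point of the sequential dual method with steps $(1-e^{-2\tau_k})/2$ and $\max_k|p_k|<1$. Its cost is a lower bound for the global optimum on the horizon $\sum_k\tau_k$.

## 8 Conclusion

The Euler discretization of the Fenchel dual is the implicit Euler scheme for the convexified problem, and implicit, exact and explicit steps can be exchanged in one direction without increasing the cost. For time-invariant problems with affine dynamics, this reduces weak duality to a single step and determines the best order of the steps. For a free terminal state it gives enclosures on every mesh under a Lyapunov inequality, which is necessary under (A2).

Our criteria concern all initial states at once. Weak duality may hold at a particular initial state when they fail, and we do not claim that they cover the five nonlinear examples of [15]. For nonlinear dynamics the upper bound is proved only for the convexified value, unless Lemma 3.2(b) applies. Time-dependent data, and a computable upper bound under terminal constraints, are left open.
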